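\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{A Short Proof of Shrinkage Optimality in Principal Regression for High Dimensional Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the optimality theorem of Zhao, Caffo and Luo for a linear shrinkage estimator of several high dimensional covariance matrices. The theorem says that no competing linear combination has a smaller asymptotic risk, and that any equally good competitor agrees with the estimator in the limit. The existing argument estimates each population shrinkage parameter and then compares the estimator with a least squares oracle. We replace these steps with a one-line inequality: along the regression direction, shrinkage moves the sample variances by no more than their sampling error. The risk therefore tends to zero, and both assertions follow. When agreement is measured along that direction, the result holds in every dimension and for all competitors. A few more lines give agreement in the spectral norm under two conditions, and counterexamples show that neither can be omitted.
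\end{abstract}

\section{Introduction}

We consider a regression model in which each of $n$ independent subjects contributes a covariance matrix. Subject $i$ has a covariate vector $\bx_i\in\mathbb{R}^q$, which includes an intercept, and $T_i$ independent observations $\by_{it}\sim\mathcal{N}(\mathbf{0},\Sigma_i)$ in $\mathbb{R}^p$. Write $T_{\min}=\min_iT_i$ and $T_{\max}=\max_iT_i$. The model of \citet{cap} postulates a direction $\bgamma\in\mathbb{R}^p$ and a coefficient $\bbeta\in\mathbb{R}^q$ with
\begin{equation}\label{eq:model}
\log(\bgamma^\top\Sigma_i\bgamma)=\bx_i^\top\bbeta,\qquad i=1,\dots,n.
\end{equation}
Its main use has been to relate brain connectivity to subject characteristics. In that application $p$ may exceed $T_i$, which makes the sample covariance matrix $\bS_i=\sum_t\by_{it}\by_{it}^\top/T_i$ singular.

For a single matrix, \citet{lw} shrank the sample covariance toward a multiple of the identity and proved asymptotic optimality among linear combinations under Frobenius loss. \citet{bgp} obtained almost sure results for a related estimator. \citet{zcl}, henceforth ZCL, adapted linear shrinkage to Model~\eqref{eq:model}, using one set of weights for all subjects and measuring the loss along $\bgamma$. Their main result, Theorem~4, asserts that this estimator is asymptotically optimal and essentially unique. (All numbering refers to the July 2020 arXiv version.) \citet{long} carried the estimator and its optimality property over to longitudinal data.

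The argument of ZCL is the closest earlier work, and we know of no simpler one. It follows the plan of \citet{lw}. Four population parameters are bounded, three sample counterparts are shown to be consistent using eighth moments, and an auxiliary lemma controls random denominators. A least squares oracle is then computed and compared with the estimator. Such care is needed under Frobenius loss, where the risk of $\bS_i$ is of order $p/T_i$ and need not vanish. Along one direction, that risk is of order $1/T_i$ whatever the dimension. It is therefore enough to compare the estimator with $\bS_i$ itself.

This observation leads to three contributions.
\begin{enumerate}[(1)]
\item Optimality and uniqueness are derived from one elementary inequality, with no oracle and no consistency theory for the shrinkage parameters.
\item Optimality, and uniqueness along $\bgamma$, are obtained for arbitrary competitors and without Assumptions A1--A5 of ZCL.
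\item Two ambiguities in the original statement, concerning the norm and a truncation in the weights, are resolved. Under some readings the unqualified statement is false. For these we give a corrected statement and counterexamples.
\end{enumerate}

Section~\ref{sec:method} defines the estimator and states the inequality. Section~\ref{sec:asymp} presents the theorem and examines its hypotheses, and Section~\ref{sec:disc} comments on its meaning. Proofs appear in the supplementary materials, where Sections~\ref{app:lemma} and~\ref{app:thm} contain the entire proof of the theorem.

\section{Method}\label{sec:method}

As in Theorem~4 of ZCL, $(\bgamma,\bbeta)$ is given and satisfies~\eqref{eq:model}. We take $\bgamma^\top\bgamma=1$, since rescaling $\bgamma$ and shifting the intercept leaves their estimator unchanged and multiplies all risks by the same constant. Put
\[
\lambda_i=\exp(\bx_i^\top\bbeta),\qquad s_i=\bgamma^\top\bS_i\bgamma,\qquad \mu=\frac1n\sum_{i=1}^n\lambda_i .
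\]
Because $T_is_i/\lambda_i\sim\chi^2_{T_i}$, the variable $s_i$ has mean $\lambda_i$ and variance $2\lambda_i^2/T_i$. Define
\begin{equation}\label{eq:pop}
\phi^2=\frac1n\sum_{i=1}^n(\lambda_i-\mu)^2,\qquad
\psi^2=\frac1n\sum_{i=1}^n\E(s_i-\lambda_i)^2=\frac2n\sum_{i=1}^n\frac{\lambda_i^2}{T_i},\qquad
\delta^2=\phi^2+\psi^2 .
\end{equation}
The shrinkage weight is built from
\[
\hat\delta_i^2=(s_i-\mu)^2,\quad
\hat\psi_i^2=\frac{(s_i-\lambda_i)^2}{T_i},\quad
\hat\delta^2=\frac1n\sum_{i=1}^n\hat\delta_i^2,\quad
\hat\psi^2=\frac1n\sum_{i=1}^n\min(\hat\psi_i^2,\hat\delta_i^2).
\]
Note that $\E\hat\delta^2=\delta^2$ and that $\hat\delta>0$ almost surely. The estimator is
\begin{equation}\label{eq:est}
\bS_i^*=\hat\rho\mu\bI+(1-\hat\rho)\bS_i,\qquad \hat\rho=\hat\psi^2/\hat\delta^2\in[0,1].
\end{equation}
The truncation that keeps $\hat\rho\le1$ is a device of \citet{lw}. The convex combination~\eqref{eq:est} is the form that ZCL use in proving their Theorems~2 and~3. Their displayed definition omits the truncation from the weight on $\bS_i$, and Proposition~\ref{prop:untrunc} treats that variant.

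For a family $\bA=\{\bA_i\}_{i=1}^n$ of random matrices and an estimator $\hat\Sigma=\{\hat\Sigma_i\}_{i=1}^n$, let
\[
D(\bA)=\Big\{\frac1n\sum_{i=1}^n\E(\bgamma^\top\bA_i\bgamma)^2\Big\}^{1/2},\qquad
R(\hat\Sigma)=\frac1n\sum_{i=1}^n\E\big\{\bgamma^\top\hat\Sigma_i\bgamma-\exp(\bx_i^\top\bbeta)\big\}^2 .
\]
Thus $R(\hat\Sigma)=D(\hat\Sigma-\Sigma)^2$ is the quadratic risk of ZCL, and $R(\bS)=\psi^2$. Being an $L^2$ seminorm, $D$ satisfies the triangle inequality. The proof rests on the following finite sample bound.

\begin{lemma}\label{lem:move}
For all $n$, $p$ and $T_1,\dots,T_n$, we have $D(\bS^*-\bS)\le\psi/\sqrt{T_{\min}}$. Consequently,
\[
R(\bS^*)\le\big(1+T_{\min}^{-1/2}\big)^2\psi^2 .
\]
\end{lemma}

\section{Asymptotic Properties}\label{sec:asymp}

Limits are taken as $T_{\min}\to\infty$, with $n$, $\bbeta$ and the covariates fixed. The dimension, and with it $\bgamma$ and the $\Sigma_i$, may vary with the sample sizes. By~\eqref{eq:pop}, $\psi\to0$ and $\delta$ is bounded.

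ZCL express uniqueness through a norm that their statement leaves unspecified. Their proofs introduce it as a maximum over directions and then evaluate it at the given $\bgamma$. We cover both readings, writing $\|\bA\|_{\bgamma}=|\bgamma^\top\bA\bgamma|$ for the projected seminorm and $\|\bA\|$ for the spectral norm. Only the second reading needs assumptions.
\begin{description}
\item[Assumption B1] There is a constant $K$ such that $\E\|\bS_i-\mu\bI\|^4\le K^2\delta^4$ for all $i$ and all sufficiently large $T_{\min}$.
\item[Assumption B2] The competitor is $\hat\Sigma_i=\rho_1\bI+\rho_2\bS_i$, with coefficients that may depend on the sample sizes but not on $i$. Either both coefficients are nonrandom, or they are random and $|\rho_2|$ is bounded by a fixed constant.
\end{description}
Assumption B1 holds in the usual setting, where the $\lambda_i$ are not all equal and both $\|\Sigma_i\|$ and $p/T_{\min}$ are bounded (Proposition~\ref{prop:sharp}). Assumption B2 admits every data-driven shrinkage rule with $0\le\rho_2\le1$.

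\begin{theorem}\label{thm:main}
Let $\hat\Sigma$ be any sequence of estimators. In particular, it may be any linear combination of $\bI$ and $\bS_i$, with random or nonrandom coefficients.
\begin{enumerate}[(i)]
\item The estimator $\bS^*$ is asymptotically optimal:
\[
\lim_{T\to\infty}\ \inf_{T_{\min}\ge T}\big\{R(\hat\Sigma)-R(\bS^*)\big\}\ge0 .
\]
\item The relation
\begin{equation}\label{eq:tie}
R(\hat\Sigma)-R(\bS^*)\to0
\end{equation}
holds if and only if $\E\|\hat\Sigma_i-\bS_i^*\|_{\bgamma}^2\to0$ for $i=1,\dots,n$.
\item Under Assumptions B1 and B2, \eqref{eq:tie} holds if and only if
\begin{equation}\label{eq:matrix}
\E\|\hat\Sigma_i-\bS_i^*\|^2\to0\qquad\text{for }i=1,\dots,n .
\end{equation}
\end{enumerate}
\end{theorem}

The oracle comparisons in Theorems~2 and~3 of ZCL, read in $\|\cdot\|_{\bgamma}$, now become corollaries. Each oracle minimizes the risk or the loss over a class containing $\bS$. Its risk is therefore at most $\psi^2$, and part (ii) applies.

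Assumptions B1 and B2 do not appear in ZCL. The next result shows that no proof of the spectral norm version can do without them. In particular, B1 is necessary as well as sufficient for that version to hold over all nonrandom coefficients.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[(i)]
\item If $\phi>0$, and $\max_i\|\Sigma_i\|$ and $p/T_{\min}$ are bounded, then B1 holds.
\item If B1 fails, some combination $\rho_1\bI+\rho_2\bS_i$ with nonrandom coefficients satisfies~\eqref{eq:tie} but not~\eqref{eq:matrix}.
\item If $p\ge2$ and the $\Sigma_i$ are positive definite, some combination with unrestricted random coefficients satisfies~\eqref{eq:tie} but not~\eqref{eq:matrix}.
\end{enumerate}
\end{proposition}

For a concrete failure within Assumptions A1--A5 of ZCL, take $\Sigma_i=\bI$, $\bbeta=\mathbf{0}$, $T_i=T$ and $p=2T$. The competitor $\hat\Sigma_i=\bI$ has zero risk, so~\eqref{eq:tie} holds. However, $\hat\rho=1/T$ and $\bS_i$ is singular, so $\|\hat\Sigma_i-\bS_i^*\|\ge1-1/T$. A third possible reading, the normalized Frobenius norm, is discussed in Section~\ref{app:frob}.

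It remains to consider the formula displayed in Section~2 of ZCL. It gives $\bS_i$ the weight $\sum_j(\hat\delta_j^2-\hat\psi_j^2)/(n\hat\delta^2)$, which can be negative. The resulting matrix is
\[
\tilde\bS_i=\bS_i^*-\eta\bS_i,\qquad
\eta=\frac1{n\hat\delta^2}\sum_{j=1}^n\max(\hat\psi_j^2-\hat\delta_j^2,0).
\]

\begin{proposition}\label{prop:untrunc}
If $\phi=0$, then $\tilde\bS=\bS^*$. Suppose that $\phi>0$.
\begin{enumerate}[(i)]
\item If $n\le4$, then $R(\tilde\bS)=\infty$ for all sample sizes, so $\tilde\bS$ is not optimal.
\item If $n\ge5$, and either no $\lambda_i$ equals $\mu$ or $\log T_{\max}=o(T_{\min})$, then Theorem~\ref{thm:main} holds with $\tilde\bS$ in place of $\bS^*$. The last proviso cannot be omitted.
\end{enumerate}
\end{proposition}

Since the theorem is claimed for every fixed $n$, the truncation must be understood to apply to both weights, as in~\eqref{eq:est}. Neither proposition is used in the proof of Theorem~\ref{thm:main}.

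\section{Discussion}\label{sec:disc}

The shared shrinkage estimator is optimal because its risk vanishes. It is unique because any two estimators with vanishing risk approach the same target. Lemma~\ref{lem:move} also gives $R(\bS^*)/R(\bS)\to1$, so this criterion does not separate $\bS^*$ from the sample covariance matrices to first order. The case for shrinkage rests on other properties, such as invertibility and finite sample accuracy.

In the proof of Theorem~\ref{thm:main}, normality serves only to evaluate $\psi^2$. Bounded fourth moments of $\bgamma^\top\by_{it}$ would do equally well. Like the original theorem, the result treats $(\bgamma,\bbeta)$ as given and says nothing about their estimation. The argument does not shorten the proof of \citet{lw}, where the optimal risk can stay away from zero.

\appendix
\bigskip
\begin{center}
{\Large\textbf{Supplementary Materials}}
\end{center}

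\section{Theory and Proof}

\subsection{Proof of Lemma~\ref{lem:move}}\label{app:lemma}

\begin{proof}
Since $\bS_i^*-\bS_i=-\hat\rho(\bS_i-\mu\bI)$ and $0\le\hat\rho\le1$,
\[
\frac1n\sum_{i=1}^n\big\{\bgamma^\top(\bS_i^*-\bS_i)\bgamma\big\}^2
=\hat\rho^2\hat\delta^2\le\hat\rho\,\hat\delta^2=\hat\psi^2
\le\frac1{nT_{\min}}\sum_{i=1}^n(s_i-\lambda_i)^2 .
\]
Taking expectations gives the first bound. The second follows from the triangle inequality and $D(\bS-\Sigma)=\psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Lemma~\ref{lem:move} gives $R(\bS^*)\to0$. As $R(\hat\Sigma)\ge0$, part (i) follows. Moreover, \eqref{eq:tie} is equivalent to $R(\hat\Sigma)\to0$, and
\[
\big|D(\hat\Sigma-\bS^*)-R(\hat\Sigma)^{1/2}\big|\le R(\bS^*)^{1/2}\to0
\]
whenever either term on the left is finite. Hence \eqref{eq:tie} is equivalent to $D(\hat\Sigma-\bS^*)\to0$. Since $n$ is fixed, this is part (ii).

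For part (iii), \eqref{eq:matrix} implies~\eqref{eq:tie} because $\|\cdot\|_{\bgamma}\le\|\cdot\|$. Conversely, assume~\eqref{eq:tie}. The risks of $\hat\Sigma$, $\bS^*$ and $\bS$ then all tend to zero. Thus each of $\hat\Sigma-\bS$ and $\bS^*-\bS$ is a family
\[
\bA_i=a\bI+b(\bS_i-\mu\bI)\qquad\text{with}\qquad D(\bA)\to0,
\]
in which either $(a,b)$ is nonrandom or $|b|\le M$ for a constant $M$. It suffices to show that $\E\|\bA_i\|^2\to0$ for every such family.

If $(a,b)$ is nonrandom, then $D(\bA)^2=a^2+b^2\delta^2$, because $\sum_i\E(s_i-\mu)=0$. By B1,
\[
\E\|\bA_i\|^2\le2a^2+2Kb^2\delta^2\to0 .
\]

If $|b|\le M$, square the identity $a+b(\lambda_i-\mu)=\bgamma^\top\bA_i\bgamma-b(s_i-\lambda_i)$, average over $i$, and take expectations. This gives $\E(a^2+b^2\phi^2)\le2D(\bA)^2+2M^2\psi^2$, and so
\[
\E(a^2+b^2\delta^2)\le2D(\bA)^2+3M^2\psi^2\to0 .
\]
The Cauchy--Schwarz inequality and B1 now yield
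\[
\E\|\bA_i\|^2\le2\E a^2+2K\delta^2(\E b^4)^{1/2}
\le2\E a^2+2KM\delta\,\{\E(b^2\delta^2)\}^{1/2}\to0 . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

The remaining sections concern only the scope of the theorem. They use two standard facts.
\begin{description}
\item[Fact 1] If $\bG$ is a $T\times p$ matrix of independent standard normal variables, then $\mathbb{P}(\|\bG\|>\sqrt T+\sqrt p+t)\le e^{-t^2/2}$ for $t>0$ \citep[Theorem II.13]{ds}.
\item[Fact 2] Let $Q$ be a polynomial of degree at most two in independent standard normal variables, with coefficients in a normed space. For $r\ge2$, $(\E\|Q\|^r)^{1/r}\le C_r(\E\|Q\|^2)^{1/2}$, where $C_r$ depends only on $r$ \citep[Section 3.2]{dg}.
\end{description}

\begin{proof}
(i) The matrix $\bS_i$ is distributed as $\Sigma_i^{1/2}\bG^\top\bG\Sigma_i^{1/2}/T_i$, with $\bG$ of size $T_i\times p$. By Fact~1, $\E\|\bS_i\|^4$ is bounded. Since $\delta\ge\phi>0$, B1 follows.

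For the other two parts, consider $\hat\Sigma_i=\bS_i+b(\bS_i-\mu\bI)$ and write $W_j=\|\bS_j-\mu\bI\|$. It is enough to find $b$ and $j$ such that
\begin{equation}\label{eq:bad}
\E(b^2\hat\delta^2)\to0\qquad\text{and}\qquad\E(b^2W_j^2)\not\to0 .
\end{equation}
Indeed, the first relation says that $D(\hat\Sigma-\bS)\to0$, so both $\hat\Sigma$ and $\bS$ satisfy~\eqref{eq:tie}. The second says that $\E\|\hat\Sigma_j-\bS_j\|^2\not\to0$, so at least one of them violates~\eqref{eq:matrix}.

(ii) If B1 fails, Fact~2 provides an index $j$ and a sequence of sample sizes along which $T_{\min}\to\infty$ and $\delta^2/\E W_j^2\to0$. Take $b=(\E W_j^2)^{-1/2}$ along this sequence and $b=0$ otherwise. Then~\eqref{eq:bad} holds.

(iii) The event $F=\{\hat\delta<W_1/T_{\min}\}$ is open in the sample space. It contains the point at which every $\by_{it}$ equals $\sqrt\mu\,\bgamma$, since there $\hat\delta=0$ and $W_1=\mu$. Hence $F$ has positive probability. With $b=\mathbf{1}_F/\{\E(W_1^2\mathbf{1}_F)\}^{1/2}$, we get $\E(b^2W_1^2)=1$ and $\E(b^2\hat\delta^2)\le T_{\min}^{-2}$, which gives~\eqref{eq:bad}.
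\end{proof}

\subsection{Proof of Proposition~\ref{prop:untrunc}}

\begin{proof}
If $\phi=0$, then $\hat\psi_j^2=\hat\delta_j^2/T_j$ for every $j$, so $\eta=0$. Now let $\phi>0$. Observe that $\sqrt n\,\hat\delta$ is the Euclidean distance from $\mathbf{s}=(s_1,\dots,s_n)$ to $\mathbf{m}=(\mu,\dots,\mu)$.

(i) Fix the sample sizes. As $\mathbf{s}\to\mathbf{m}$,
\[
\eta\hat\delta^2\to\frac1n\sum_{j=1}^n\frac{(\lambda_j-\mu)^2}{T_j}>0 .
\]
Thus $\eta^2s_1^2\ge c\hat\delta^{-4}$ near $\mathbf{m}$ for some $c>0$. The density of $\mathbf{s}$ is continuous and positive at $\mathbf{m}$, and $\hat\delta^{-4}$ is not locally integrable there when $n\le4$. Hence $\E(\eta^2s_1^2)=\infty$. Since $R(\bS^*)$ is finite, $R(\tilde\bS)=\infty$.

(ii) Put $k=T_i/2$ and $h(x)=x-1-\log x$, which is positive for $x\ne1$. By Stirling's lower bound, the density of $s_i$ satisfies
\[
f_i(u)=\frac{k^ke^{-k}}{\Gamma(k)\,u}\,e^{-kh(u/\lambda_i)}\le\frac{\sqrt{T_i}}{u}\,e^{-T_ih(u/\lambda_i)/2}.
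\]
On a small fixed neighborhood of $\mathbf{m}$, the joint density is therefore at most
\[
C\prod_{i=1}^n\sqrt{T_i}\prod_{i:\lambda_i\ne\mu}e^{-cT_i},
\]
with $C,c>0$ independent of the sample sizes. Under either proviso this quantity is bounded. As $9/2<n$, it follows that $\E\hat\delta^{-9/2}$ is bounded.

The triangle inequality in $\mathbb{R}^n$ gives $\eta\le(1+\phi/\hat\delta)^2/T_{\min}$. For any $X$ with bounded eighteenth moment, H\"older's inequality then yields
\[
\E(\eta^2X^2)\le T_{\min}^{-2}\big\{\E(1+\phi/\hat\delta)^{9/2}\big\}^{8/9}(\E X^{18})^{1/9}\to0 .
\]
The choice $X=s_i$ gives $D(\tilde\bS-\bS^*)\to0$, which transfers parts (i) and (ii) of Theorem~\ref{thm:main} to $\tilde\bS$. Under B1, Fact~2 permits the choice $X=\|\bS_i\|$. This gives $\E\|\tilde\bS_i-\bS_i^*\|^2\to0$ and transfers part (iii).

Finally, suppose that only $\lambda_1$ and $\lambda_2$ differ from $\mu$. Fix $T_1=T_2=T$ and let the other sample sizes grow. Then $\eta$ converges in probability to the corresponding quantity for the first two subjects alone. By Fatou's lemma and the proof of (i), $R(\tilde\bS)\to\infty$. Since $T$ is arbitrary, optimality fails when the proviso is dropped.
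\end{proof}

\subsection{The normalized Frobenius norm}\label{app:frob}

The proof that \eqref{eq:tie} implies~\eqref{eq:matrix} works for any norm with $\|\bI\|=1$, provided that B1 is read in that norm. It therefore covers $\|\bA\|_F^2=\mathrm{tr}(\bA^\top\bA)/p$, the norm of \citet{lw}.

The reverse implication is false for this norm. Take $\Sigma_i=\bI+(\lambda_i-1)\bgamma\bgamma^\top$ with $\phi>0$, and let $p\to\infty$ with $p/T_{\min}\to0$. Then
\[
\E\|\bS_i-\bI\|_F^2=\frac{(\mathrm{tr}\,\Sigma_i)^2+\mathrm{tr}(\Sigma_i^2)}{pT_i}+\frac{(\lambda_i-1)^2}{p}\to0 .
\]
Proposition~\ref{prop:sharp}(i) and Theorem~\ref{thm:main}(iii) give $\E\|\bS_i-\bS_i^*\|_F^2\le\E\|\bS_i-\bS_i^*\|^2\to0$. The competitor $\hat\Sigma_i=\bI$ thus approaches $\bS_i^*$ in $\|\cdot\|_F$, although its risk is at least $\phi^2$.

\end{document}
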